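# A smooth Markov bootstrap for the empirical copula of a possibly non-Markov time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smooth bootstrap that draws samples from the empirical beta copula has so far been confined to independent observations. The empirical beta copula of pairs of consecutive observations, however, defines a stationary Markov chain, and we ask when a path of this chain is a valid bootstrap sample. One would expect that the data have to be Markov. For geometrically mixing series with bounded conditional densities, we show that the answer is governed by the dimension: the scheme is valid for the empirical copula process of every such series, Markov or not, if and only if the dimension is three. More generally, for Bernstein polynomials of degree of order $n^\theta$, $0<\theta<2$, and transitions that depend on $p$ coordinates, it is valid for every such series if and only if $2<\theta p<4$. In that range, the kernels are too narrow for the usual theory of Markov bootstraps to apply. As a consequence, in every dimension $d\ge3$, the empirical beta copula yields a valid time series bootstrap that requires no block length, bandwidth or derivative estimate.

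## 1. Introduction

Consider observations $X_1,\dots,X_n$ of a stationary $\mathbb R^d$-valued time series, $d\ge2$, whose distribution function (d.f.) $F$ has continuous margins $F_1,\dots,F_d$. By Sklar (1959),
$$F(x)=C\{F_1(x_1),\dots,F_d(x_d)\},\qquad x\in\mathbb R^d,$$
for a unique *copula* $C$. Nonparametric inference on $C$ is usually based on the *empirical copula* or on a smooth version of it. Examples of the latter are the *empirical Bernstein copula* (Sancetta and Satchell, 2004), the *empirical beta copula* (Segers, Sibuya and Tsukahara, 2017) and the data-adaptive estimators of Kojadinovic and Yi (2024a).

The limit laws of these estimators have to be approximated by resampling. Kiriliouk, Segers and Tsukahara (2021) showed that, for independent observations, one can simply draw samples from the empirical beta copula. Kojadinovic and Yi (2024b) extended this *smooth bootstrap* to a class of estimators that are mixtures of $n$ d.f.s. They regarded the approach as unavailable under serial dependence and, for that case, smoothed the dependent multiplier bootstrap of Bücher and Kojadinovic (2016). This requires a bandwidth and estimators of the partial derivatives of $C$. The block bootstrap (Bücher and Volgushev, 2013) and subsampling (Kojadinovic and Stemikovskaya, 2019) require a block length.

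Kojadinovic and Yi (2024b) also point out that derivatives of smooth empirical copulas estimate conditional distributions. Putting this next to their sampling algorithm suggests a question. Compute the empirical beta copula of the pairs $(X_i,X_{i+1})$, and draw each bootstrap observation from its conditional law given the previous one. Every draw then has the empirical beta copula of the data as its d.f., and nothing has to be tuned. *For which time series is this bootstrap valid?*

The first aim of this work is to prove that, under the conditions of Section 2.2, it is valid in dimension three *without any Markov assumption*. A chain fitted to lag one then reproduces a long-run covariance that involves all lags. The second aim is to prove that this happens in no other dimension. Both facts are special cases of a result for empirical Bernstein copulas in which the transitions may use only $p$ of the $d$ coordinates. We determine exactly when that scheme is valid for all the series under consideration, and both boundary cases are settled.

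Section 2 recalls the estimators and their asymptotics. Section 3 describes the bootstrap, states the results and compares them with earlier work. The proofs are in the appendices. Limits are taken as $n\to\infty$, the arrow $\leadsto$ stands for weak convergence in $\ell^\infty([0,1]^d)$, and $|\cdot|$ is the maximum norm of a vector or the cardinality of a set.

## 2. Empirical Bernstein copulas and their asymptotics

### 2.1. Empirical Bernstein copulas as mixtures

Let $R_{iq}$ be the rank of $X_{iq}$ among $X_{1q},\dots,X_{nq}$ and let $R_i=(R_{i1},\dots,R_{id})$. The empirical copula is $C_n(u)=n^{-1}\sum_{i}\mathbf 1(R_i/n\le u)$.

For $m\in\mathbb N$ and $u\in[0,1]^d$, let $W_u$ have independent components, the $q$th being a Binomial$(m,u_q)$ variable divided by $m$. Write $\mathbb E_W$ for expectation over $W_u$. The empirical Bernstein copula of degree $m$ is
$$C_{n,m}(u)=\mathbb E_W\,C_n(W_u)=\frac1n\sum_{i=1}^n\mathcal K_i(u),\qquad \mathcal K_i(u)=\mathbb E_W\mathbf 1(R_i/n\le W_u).$$
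Put $x_{iq}=\lceil mR_{iq}/n\rceil/m$ and let $f_x$ be the Beta$(mx,m+1-mx)$ density. Then $\mathcal K_i$ is the d.f. with density $\prod_{q=1}^df_{x_{iq}}(v_q)$.

Let $u^{(q)}$ be obtained from $u$ by setting all components but the $q$th to one. In the absence of ties,
$$u_q-1/n\le C_{n,m}(u^{(q)})\le u_q.\tag{2.1}$$
The empirical beta copula is $C_{n,n}$.

### 2.2. Asymptotics of related processes

Let $U_i=(F_1(X_{i1}),\dots,F_d(X_{id}))$, $i\in\mathbb Z$.

**Condition 2.1 (Geometric mixing).** The absolute regularity coefficients $\beta_k$ of $(U_i)_{i\in\mathbb Z}$ tend to zero exponentially fast.

**Condition 2.2 (Bounded conditional density).** There is a constant $K$ such that, almost surely, the conditional law of $U_0$ given $(U_i)_{i\ne0}$ has a Lebesgue density bounded by $K$.

**Condition 2.3 (Smooth partial derivatives; Segers, 2012).** For each $q$, the derivative $\dot C_q=\partial C/\partial u_q$ exists and is continuous on $\{u\in[0,1]^d:0<u_q<1\}$. It is set to zero elsewhere.

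**Remark 2.4.** Conditions 2.1 and 2.2 hold if $(U_i)$ is a Markov chain of any finite order whose transition density is bounded and bounded away from zero. They also hold for regime-switching models, in which a hidden irreducible aperiodic finite Markov chain selects one of several copulas with bounded densities, such as Frank copulas. Such series are in general not Markov of any order. Condition 2.2 rules out ties. It also rules out unbounded copula densities.

Let $\mathbb B_C$ be the centered Gaussian process with continuous paths and covariance $\sum_{k\in\mathbb Z}\mathrm{Cov}\{\mathbf 1(U_0\le u),\mathbf 1(U_k\le v)\}$, and let
$$\mathbb C_C(u)=\mathbb B_C(u)-\sum_{q=1}^d\dot C_q(u)\,\mathbb B_C(u^{(q)}).$$
The first claim below follows from Bücher and Volgushev (2013). The second follows from Section 3 of Segers, Sibuya and Tsukahara (2017); see also Section 2.2 of Kojadinovic and Yi (2024b).

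**Theorem 2.5 (Known asymptotics).** *Under Conditions 2.1–2.3, $\sqrt n(C_n-C)\leadsto\mathbb C_C$ and $\sqrt n\sup_u|C_{n,n}(u)-C_n(u)|=o_{\mathbb P}(1)$.*

## 3. Bootstrap by drawing samples from the estimators in the time series case

### 3.1. Drawing serially dependent samples

Fix $p\in\{1,\dots,d\}$ and write $\underline v=(v_1,\dots,v_p)$. Let
$$\kappa_i(\underline v)=\prod_{q=1}^pf_{x_{iq}}(v_q),\qquad \kappa=\sum_{i=1}^n\kappa_i .$$
The indices of the observations are read modulo $n$, as elements of $\mathbb Z_n=\{1,\dots,n\}$.

**Algorithm 3.1 (Smooth Markov bootstrap).** Draw $I_1$ uniformly from $\mathbb Z_n$. For $t=1,\dots,n$:

1. Draw $V_t$ from the d.f. $\mathcal K_{I_t}$.
2. Draw $J_t$, equal to $j$ with probability $\kappa_j(\underline V_t)/\kappa(\underline V_t)$.
3. Set $I_{t+1}=J_t+1$.

For $p=0$ and constant $\kappa_j$, this would be the algorithm for independent observations. The next result is proven in Appendix A.

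**Proposition 3.2 (Law of the bootstrap sample).** *Given the data, $(V_t)$ is a stationary Markov chain and $V_t$ has d.f. $C_{n,m}$. If $p=d$, then $(V_t,V_{t+1})$ has d.f. $n^{-1}\sum_i\mathcal K_i(u)\mathcal K_{i+1}(v)$, which is the empirical Bernstein copula of the pairs $(X_i,X_{i+1})$, $i\in\mathbb Z_n$.*

### 3.2. Asymptotic validity results

Let $C_n^\#$ be the empirical copula of $V_1,\dots,V_n$ and let
$$\mathbb C_n^\#=\sqrt n\,(C_n^\#-C_{n,m}).$$
We call the bootstrap *valid* if $\mathbb C_n^\#\leadsto\mathbb C_C$ conditionally on the data in probability (Kosorok, 2008, Section 2.2.3). Validity implies that each $\mathbb C_n^\#(u)$ converges unconditionally in law to $\mathbb C_C(u)$.

**Condition 3.3 (Degree).** For some $\theta\in(0,2)$, the ratio $m/n^\theta$ is bounded and bounded away from zero.

The restriction $\theta<2$ says that the kernel width $m^{-1/2}$ exceeds the spacing $1/n$ of the scaled ranks. Our main result is proven in Appendices B and C.

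**Theorem 3.4 (Validity without a Markov assumption).** *Under Conditions 2.1–2.3 and 3.3, the bootstrap is valid if $2<\theta p<4$.*

Neither inequality can be relaxed, as is shown in Appendix D.

**Theorem 3.5 (Failure outside this range).** *Assume Condition 3.3.*

*(i) If $\theta p\le2$, there is a series satisfying Conditions 2.1–2.3 for which the bootstrap is not valid.*

*(ii) If $\theta p\ge4$ and Conditions 2.1–2.3 hold, there is $\pi_0>0$, equal to one if $\theta p>4$, such that*
$$\liminf_{n\to\infty}\mathbb P\{|\mathbb C_n^\#(u)|\le\varepsilon\}\ge\pi_0\qquad\text{for all }u\in[0,1]^d,\ \varepsilon>0 .$$
*The bootstrap is then invalid whenever $\mathbb C_C$ is not identically zero, even for independent observations.*

**Corollary 3.6 (The empirical beta copula).** *Let $m=n$. The bootstrap is valid for all series satisfying Conditions 2.1–2.3 if and only if $p=3$. In that case, $\sqrt n(C_n^\#-C_n)$ and $\sqrt n(C_{n,n}^\#-C_{n,n})$ also have the conditional limit $\mathbb C_C$, where $C^\#_{n,n}$ is the empirical beta copula of $V_1,\dots,V_n$.*

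**Remark 3.7.** The case $p=d$ answers the question of the introduction. For $d>3$, one obtains a valid scheme by using three coordinates in Step 2, and by Proposition 3.2 the draws still come from the $d$-dimensional empirical beta copula. For $d=2$, Theorem 3.4 applies with $p=2$ and any $\theta\in(1,2)$.

### 3.3. Main intuition and existing work

Say that the chain *jumps* at time $t$ if $J_t\ne I_t$. A typical kernel overlaps with about $nm^{-p/2}\asymp n^{1-\theta p/2}$ others. If $\theta p\le2$, jumps are frequent and destroy dependence at long lags. If $\theta p>2$, Step 2 nearly always recovers the index used in Step 1. The chain then follows the observed series for about $n^{\theta p/2-1}$ steps between jumps, and so forms its own blocks. If $\theta p\ge4$, one block can cover the whole sample.

Theorem 3.4 does not reduce to a block bootstrap theorem. A jump leads only to an observation that nearly coincides with the current one, so the few possible jumps are fixed by the data. The chain uses them repeatedly, and they depend on the very values being summed. We must therefore show that the chain mixes in this sparse random environment (Lemma B.1), and that its past is nearly uncorrelated with the observations ahead of it (Lemma B.2).

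The closest earlier schemes are the kernel Markov bootstraps of Rajarshi (1990), Paparoditis and Politis (2002) and Horowitz (2003). Their theory treats Markov series, or Markov approximations of growing order. It uses bandwidths for which each kernel window contains a diverging number of observations. Here, a typical window contains no observation besides its center. Paparoditis and Politis (2001) go beyond Markov series, but for kernel estimators whose limit laws involve only a finite-dimensional margin.

The matched-block bootstrap of Carlstein et al. (1998) joins blocks whose ends are close, and the stationary bootstrap of Politis and Romano (1994) has blocks of random length. In both, the length or its mean is prescribed. Switching between nearly coincident states is also the idea behind the twin surrogates of Thiel et al. (2006). We know of no earlier result showing that a kernel Markov bootstrap of fixed order recovers the long-run covariance of general non-Markov series, or locating the bandwidths for which it does.

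## 4. Conclusion

Drawing samples from a smooth empirical copula remains a valid resampling technique for time series, provided that the draws are chained as in Algorithm 3.1 and $2<\theta p<4$. For the empirical beta copula, this singles out three coordinates.

The results are first-order, and we have not studied finite-sample performance. In particular, we do not claim that the implicit block length, about $\sqrt n$ for the empirical beta copula, is optimal. Unbounded copula densities and data-adaptive kernels are not covered by our proofs.

## Appendix A. Proof of Proposition 3.2 and preliminary lemmas

**Proof of Proposition 3.2.** If $I_t$ is uniform, then $(I_t,\underline V_t,J_t)$ has density $\kappa_i(v)\kappa_j(v)/\{n\kappa(v)\}$, which is symmetric in $(i,j)$. Hence $J_t$ and $I_{t+1}$ are uniform. Given $J_t=j$, the vector $\underline V_t$ has density $\kappa_j$ and is independent of $V_{t+1}$, whose d.f. is $\mathcal K_{j+1}$. The Markov property holds because Step 2 uses only $V_t$. ∎

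We write $\mathbb P^\#$ and $\mathbb E^\#$ for probability and expectation given the data, and extend the stationary chain to all $t\in\mathbb Z$. Let
$$G_{ij}=\int\frac{\kappa_i\kappa_j}{\kappa}=\mathbb P^\#(J_t=j\mid I_t=i)=\mathbb P^\#(I_t=j\mid J_t=i).$$
The matrix $G$ is stochastic and is a Gram matrix. Thus $0\preceq G\preceq\mathrm{Id}$ in the order of quadratic forms.

From now on, Conditions 2.1–2.3 and 3.3 hold and $n$ is large. Put
$$\alpha=\theta p/2,\quad \ell=\max(1,n^{\alpha-1}),\quad D=\max(1,n^{1-\alpha}),\quad w=\lceil\log^2n\rceil,\quad r=m^{-1/2}\log n .$$
The letters $c$ and $L$ denote positive constants that may change from line to line. We write $a\lesssim b$ if $a\le(\log n)^Lb$. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. All bounds are uniform in the indices and points involved.

Elements of $\mathbb Z_n$ are called *sites*, and sets of consecutive sites are called *arcs*. Sites $i$ and $j$ are *neighbors* if $|\underline U_i-\underline U_j|\le5r$. A site is *crowded* if it has a neighbor other than itself. We use two facts repeatedly.

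- **(F1)** The joint law of observations that are at least $w$ time units apart is within total variation distance $n\beta_w$ of the product law. This distance is negligible.
- **(F2)** Given any collection of other observations, $\underline U_i$ falls within $5r$ of a given point with probability at most $K(10r)^p\lesssim n^{-\alpha}$.

**Lemma A.1.** *There is an event $\Omega_n$, whose complement has negligible probability, on which:*

*(i) for all arcs $A$ and all $u,v\in[0,1]^d$,*
$$\Big|\sum_{i\in A}\{\mathbf 1(U_i\le u)-\mathbf 1(U_i\le v)-C(u)+C(v)\}\Big|\lesssim\sqrt{|A|\,|u-v|}+1;\tag{A.1}$$

*(ii) every site has $\lesssim D$ neighbors;*

*(iii) every arc of length at most $\lceil\ell\rceil$ contains $\lesssim1$ crowded sites.*

*Moreover, if $1<\alpha<2$ and $i\ne j$,*
$$\mathbb P(i\text{ is crowded}\mid U_i)\lesssim\ell^{-1},\qquad\mathbb P(i\text{ and }j\text{ are crowded})\lesssim\ell^{-2}.\tag{A.2}$$

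*Proof.* (i) An arc is a union of at most two intervals. Split each into residue classes modulo $w$, and apply (F1) and Bernstein's inequality, the summands having variance at most $d|u-v|$. A union bound gives (A.1) on the grid of mesh $1/n$. Monotonicity extends it to all $u,v$.

(ii) Reveal $U_i$, and then the other observations one at a time. By (F2), the number of other neighbors of $i$ is dominated by a binomial variable with mean $\lesssim D$. Apply Chernoff's bound.

(iii) Only $\alpha>1$ needs a proof. Reveal the observations outside the arc, and then those inside, one at a time. Each of the latter is a neighbor of an earlier one with conditional probability $\lesssim1/\ell$. Outside an event of negligible probability, this happens $\lesssim1$ times. Every crowded site of the arc is a neighbor of a site at which it happens, so (ii) gives the claim.

The first bound in (A.2) follows from (F2). If $i$ and $j$ are crowded, then either they are neighbors, or each has a neighbor outside $\{i,j\}$. By (F2), these events have probabilities $\lesssim n^{-\alpha}\le\ell^{-2}$ and $\lesssim\ell^{-2}$. ∎

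Applying (A.1) to the margins with $A=\mathbb Z_n$ shows that, on $\Omega_n$,
$$|x_i-U_i|\lesssim n^{-1/2}+m^{-1},\qquad|\underline x_i-\underline x_j-\underline U_i+\underline U_j|\lesssim\sqrt{|\underline U_i-\underline U_j|/n}+n^{-1}+m^{-1}.\tag{A.3}$$
Since $\theta<2$, the last bound is at most $n^{-c}m^{-1/2}$ for neighbors. For all $i,j$, it implies that
$$|\underline x_i-\underline x_j|\ge\tfrac12|\underline U_i-\underline U_j|-m^{-1/2}.\tag{A.4}$$
Let $B_i$ be the cube with center $\underline x_i$ and side $2r$, and let $\varepsilon_0=1/(8p)$.

**Lemma A.2.** *(i) Fix $L_0\ge1$. Let $B\subset[\varepsilon_0/2,1-\varepsilon_0/2]^p$ be a cube with side between $m^{-1/2}$ and $L_0m^{-1/2}$ that contains $\underline x_i$ and $\underline x_j$. Then $G_{ij}\ge c/\int_B\kappa$, where $c$ depends only on $L_0$ and $p$.*

*(ii) On $\Omega_n$, we have $\int_{B_i}\kappa\lesssim D$, and $G_{ij}$ is negligible unless $i$ and $j$ are neighbors.*

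*(iii) There is $\gamma_0>0$ with the following property. Call $i$ interior if $\underline U_i\in[n^{-\gamma_0},1-n^{-\gamma_0}]^p$. On $\Omega_n$, the row $G_{i\cdot}$ of an interior site is within $O(n^{-c})$, in total variation, of a vector determined by $i$, its neighbors $j$ and their values $\underline U_j$.*

*Proof.* Let $\varphi_x$ be the $N(0,x(1-x)/m)$ density or, for a vector $x$, the product of such densities. Write $f_x(v)=(mx/v)\binom m{mx}v^{mx}(1-v)^{m-mx}$. Stirling's formula and a Taylor expansion give, for $|v-x|\le x(1-x)/2$,
$$f_x(v)=\frac xv\,\varphi_x(v-x)\exp\Big[O\Big\{\frac{m^{-1}+m|v-x|^3}{x^2(1-x)^2}\Big\}\Big].\tag{A.5}$$

(i) By (A.5), $\kappa_i$ and $\kappa_j$ exceed $cm^{p/2}$ on $B$. By the Cauchy–Schwarz inequality, $\int_B1/\kappa\ge m^{-p}/\int_B\kappa$.

(ii) Hoeffding's inequality for the binomial law gives $\int_{B_i^c}\kappa_i\le2pe^{-2mr^2}$, which is negligible. If $i$ and $j$ are not neighbors, then $B_i\cap B_j=\emptyset$ by (A.4). Hence $\int_{B_i}\kappa_j$ and $G_{ij}\le\int\min(\kappa_i,\kappa_j)$ are negligible. Lemma A.1(ii) completes the argument.

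(iii) Let $\mathcal N$ be the set of neighbors of $i$. For $j\in\mathcal N$, the difference between $G_{ij}$ and $\int_{B_i}\kappa_i\kappa_j/\sum_{l\in\mathcal N}\kappa_l$ is at most $\int_{B_i^c}\kappa_i+\sum_{l\notin\mathcal N}G_{il}$, which is negligible. If $\gamma_0$ is small enough, (A.3) and (A.5) give
$$\kappa_j(\underline x_i+z)=\{1+O(n^{-c})\}\,\varphi_{\underline U_i}(z+\underline U_i-\underline U_j),\qquad j\in\mathcal N,\ |z|\le r .$$
Substitute this in the integral. ∎

For $h,h'\in\mathbb R^{\mathbb Z_n}$, let $\langle h,h'\rangle=n^{-1}\sum_ih_ih_i'$, $\|h\|^2=\langle h,h\rangle$ and $\bar h=h-\langle h,1\rangle$. Let $Q(u)$ be the vector whose $q$th component is the $\lfloor nu_q\rfloor$th order statistic of $U_{1q},\dots,U_{nq}$, the zeroth being $0$. Then $R_i/n\le u$ if and only if $U_i\le Q(u)$. On $\Omega_n$, we have $|Q(u)-u|\lesssim n^{-1/2}$.

**Lemma A.3.** *Let $h_i=\mathcal K_i(u)-\mathbf 1(U_i\le v)$ and $\varepsilon=|u-v|+m^{-1/2}+n^{-1/2}$. On $\Omega_n$, for all arcs $A$,*
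$$\frac1n\sum_{i=1}^n\mathcal K_i(u)\{1-\mathcal K_i(u)\}\le\frac1n\sum_{i=1}^n|h_i|\lesssim\varepsilon,\qquad\Big|\sum_{i\in A}\bar h_i\Big|\lesssim\sqrt{|A|\varepsilon}+1 .$$

*Proof.* We have $h_i=\mathbb E_W[\mathbf 1\{U_i\le Q(W_u)\}-\mathbf 1(U_i\le v)]$ and $\mathbb E_W|Q(W_u)-v|\lesssim\varepsilon$. Apply (A.1) under $\mathbb E_W$: to the margins for the first claim, and to the arcs $A$ and $\mathbb Z_n$ for the second. Conclude by Jensen's inequality. ∎

## Appendix B. Mixing and variance of the chain of indices

Let $(S\phi)_i=\phi_{i+1}$ and $\Delta=\mathrm{Id}-G$. The transition matrix of $(I_t)$ is $P=GS$.

The first lemma concerns a directed cycle with random shortcuts; see Gerencsér and Hendrickx (2019) for a related model. Its last step uses triangular truncation, as in Oswald's (1994) analysis of relaxation methods.

**Lemma B.1 (Mixing).** *Let $\alpha<2$. There is a deterministic integer $T$, with $\ell\le T\lesssim\ell$, such that outside an event of negligible probability $\|P^T\bar\phi\|\le e^{-w}\|\bar\phi\|$ for all $\phi$.*

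*Proof.* Let $N=\lceil\ell(\log n)^{L_1}\rceil$, where $L_1$ will be chosen below. Let $E_{ij}$ be the matrix of the form $\phi\mapsto\sum_{k=1}^N(\phi_{i+k}-\phi_{j+k})^2$. Then $0\preceq E_{ij}\preceq4\,\mathrm{Id}$. Put
$$\Lambda=\sum_{k=1}^NS^{-k}\Delta S^k=\frac12\sum_{i,j}G_{ij}E_{ij}.$$
We first show that $\Lambda\succeq\mathrm{Id}$ on centered vectors. In Steps 1 and 2, the logarithmic factors do not depend on $L_1$.

*Step 1: a lower bound for $G$.* Partition $[0,1]^p$ into cubic cells of volume $\eta=\lceil\sqrt m\rceil^{-p}$. Call a cell *good* if it meets $[\varepsilon_0,1-\varepsilon_0]^p$ and contains $\underline U_1$ with probability at least $\eta/4$. The good cells have total probability at least $1/2$. Let $a_{ij}$ indicate that $\underline U_i$ and $\underline U_j$ lie in the same good cell. On $\Omega_n$, if $a_{ij}=1$, then $|\underline x_i-\underline x_j|\le2m^{-1/2}$ by (A.3). Lemma A.2(i) and (ii) therefore give
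$$a_{ij}\lesssim D\,G_{ij}.\tag{B.1}$$

*Step 2: a lower bound for $\Lambda$.* If $Y_l$ are independent $n\times n$ matrices with $0\preceq Y_l\preceq\rho\,\mathrm{Id}$, then with probability at least $1-ne^{-w}$,
$$\sum_lY_l\succeq\frac12\sum_l\mathbb EY_l-w\rho\,\mathrm{Id}.\tag{B.2}$$
Indeed, $\mathbb E\operatorname{tr}e^{H+Y}\le\operatorname{tr}e^{H+\log\mathbb Ee^Y}$ for symmetric $Y$ and fixed symmetric $H$ (Tropp, 2012, Corollary 3.3). Moreover, $\log\mathbb Ee^{-Y_l/\rho}\preceq-\mathbb EY_l/(2\rho)$. Hence $\mathbb E\operatorname{tr}\exp\{\sum_l(\mathbb EY_l/2-Y_l)/\rho\}\le n$, and Markov's inequality gives (B.2).

Split $\{1,\dots,n\}$ into residue classes modulo $8w$. Call two classes, or two of their elements, *separated* if the residues are at circular distance at least $w$. For separated classes $A$ and $A'$, (F1) lets us treat the observations in $A\cup A'$ as independent.

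Condition on the observations in $A$ and apply (B.2) to the matrices $\sum_{i\in A}a_{ij}E_{ij}$, $j\in A'$. Their norms are $\lesssim D$ provided that each cell contains $\lesssim D$ observations from $A$, which we may assume by Lemma A.1(ii). Their conditional means dominate $(\eta/4)\sum_{i\in A}a_{ii}E_{ij}$. Apply (B.2) again, to the matrices $(\eta/4)a_{ii}\sum_{j\in A'}E_{ij}$, $i\in A$, whose norms are at most $n\eta\lesssim D$. Since $\mathbb Ea_{ii}\ge1/2$, summing over pairs of classes gives, outside an event of negligible probability,
$$\sum_{i,j}a_{ij}E_{ij}\succeq\frac\eta{32}\sum_{i,j\text{ separated}}E_{ij}-D(\log n)^L\,\mathrm{Id}.$$
Each site is separated from all but at most $n/4+2w$ sites. For centered $\phi$, it follows that
$$\sum_{i,j\text{ separated}}(\phi_i-\phi_j)^2\ge\{2n-4(n/4+2w)\}\sum_i\phi_i^2\ge\frac n2\sum_i\phi_i^2 .$$
Thus the sum of the separated $E_{ij}$ dominates $(Nn/2)\,\mathrm{Id}$ on centered vectors. Now $Nn\eta\ge cD(\log n)^{L_1}$. By (B.1), a large enough $L_1$ gives $\Lambda\succeq\mathrm{Id}$ on centered vectors.

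*Step 3: contraction.* We have $\Delta\preceq2\operatorname{diag}(1-G_{ii})$. By Lemmas A.1(iii) and A.2(ii), the operator norm of $\Lambda$ thus satisfies $\|\Lambda\|\lesssim1$.

Fix a centered $\phi$ and put $z_k=\Delta^{1/2}SP^{k-1}\phi$. Since $G^2\preceq\mathrm{Id}-\Delta$, we have $\|P^k\phi\|^2\le\|P^{k-1}\phi\|^2-\|z_k\|^2$. Iterating the identity $P^k\phi=SP^{k-1}\phi-\Delta^{1/2}z_k$ gives
$$\Delta^{1/2}S^k\phi=z_k+\sum_{l<k}\Delta^{1/2}S^{k-l}\Delta^{1/2}z_l .$$
Let $\Gamma\phi=(\Delta^{1/2}S^k\phi)_{k\le N}$, so that $\Gamma^\top\Gamma=\Lambda$. The last sum applies to $(z_l)$ the strictly lower block triangular part of $\Gamma\Gamma^\top$. By repeated halving of $\{1,\dots,N\}$, that part is a sum of $\lceil\log_2N\rceil$ matrices, each of which is a direct sum of submatrices of $\Gamma\Gamma^\top$. Its norm is therefore at most $\lceil\log_2N\rceil\|\Lambda\|\lesssim1$. Hence
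$$\|\phi\|^2\le\langle\phi,\Lambda\phi\rangle\lesssim\sum_{k=1}^N\|z_k\|^2\le\|\phi\|^2-\|P^N\phi\|^2 .$$
So $P^N$ contracts centered vectors by a factor $1-(\log n)^{-L}$. Take $T=Nw\lceil(\log n)^L\rceil$. ∎

When $\alpha<2$, we include the conclusion of Lemma B.1 in $\Omega_n$. On that event, the rows of $P^k$, $k\ge T$, are at negligible distance from the uniform law. For $h\in\mathbb R^{\mathbb Z_n}$, we can also define
$$\psi=\sum_{k\ge0}(P^\top)^k\bar h,\qquad s(h)^2=\|\psi\|^2-\|P^\top\psi\|^2 .$$
From $\psi=\bar h+P^\top\psi$, $P^\top=S^{-1}G$ and $G^2\preceq G$, we obtain
$$s(h)^2=\|\bar h\|^2+2\langle\psi,Ph\rangle=2\langle\psi,\bar h\rangle-\|\bar h\|^2,\qquad\langle\psi,\Delta\psi\rangle\le s(h)^2.\tag{B.3}$$
The usual martingale decomposition, in reversed time, reads
$$\sum_{t=1}^k\bar h_{I_t}=\sum_{t=1}^k\{\psi_{I_{t-1}}-(P^\top\psi)_{I_t}\}+\psi_{I_k}-\psi_{I_0}.$$
The terms in braces are orthogonal and have variance $s(h)^2$. Therefore
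$$\bigg|\Big\{\frac1k\,\mathbb E^\#\Big(\sum_{t=1}^k\bar h_{I_t}\Big)^2\Big\}^{1/2}-s(h)\bigg|\le\frac{2\|\psi\|}{\sqrt k}.\tag{B.4}$$

**Lemma B.2 (Decoupling).** *Let $1<\alpha<2$. There is $c_1>0$ such that, for large $n$ and all measurable functions $\Phi$ and $\Upsilon$ with values in $[-1,1]$, the vectors*
$$\Theta_j=\mathbb E^\#\{\Phi(U_{I_0},U_{I_{-1}},\dots,U_{I_{1-T}})\mid J_0=j\},\qquad y_j=\Upsilon(U_{j+w},\dots,U_{j+T}),\qquad j\in\mathbb Z_n,$$
*satisfy $\mathbb E\langle\Theta,y\rangle^2\le n^{-c_1}+|\mathbb Ey_1|$.*

*Proof.* Let $\delta=(2-\alpha)/2$ and $H_0=\lceil Tn^\delta\rceil$. Then $T/H_0$, $H_0/n$ and $TH_0n^{-\alpha}$ are all $\lesssim n^{-\delta}$. Independently of each other and of the data, draw $j$ and $j'$ uniformly from $\mathbb Z_n$, and $H$ uniformly from $\{H_0+1,\dots,2H_0\}$. We have
$$\mathbb E\langle\Theta,y\rangle^2=\mathbb E(y_j\Theta_jy_{j'}\Theta_{j'}).$$
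Let $A=\{j+1,\dots,j+H\}$. Form a second sample by redrawing $(U_i)_{i\in A}$ from its conditional law given the other observations. It has the same law as the first. Quantities computed from it carry a tilde.

The two samples are conditionally independent given the observations outside $A$. If $j+2H_0\le n$, the observations entering $y_j$ are at least $w$ time units away from those outside $A$. Hence
$$|\mathbb E(y_j\tilde\Theta_j\tilde y_{j'}\tilde\Theta_{j'})|\le|\mathbb Ey_1|+4\beta_w+2H_0/n .$$
Also, $\mathbb P(y_{j'}\ne\tilde y_{j'})\le3H_0/n$. It remains to show that $\mathbb E|\Theta_{J_0}-\tilde\Theta_{J_0}|\le n^{-c}$ for $J_0=j$ and for $J_0=j'$.

In reversed time, the chain draws $I_{-t}$ from row $J_{-t}$ of $G$ and sets $J_{-t-1}=I_{-t}-1$. Run it for $T$ steps from $J_0$ in both samples, coupling the draws maximally while the two paths agree. Given the first sample, $J_0$ is uniform, and so is every $J_{-t}$ of the first path. Call a site *bad* if

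- (a) it lies in $A$; or
- (b) it lies outside $A$ and has a neighbor in $A$ in one of the two samples; or
- (c) it is crowded and not interior in the first sample.

Stop as soon as $J_{-t}$ is bad, or the two draws of $I_{-t}$ differ, or they fall in $A$. If no stop occurs, the two values of $\Phi$ coincide. We bound the probability of each kind of stop.

A site that is not bad has the same neighbors, with the same values, in both samples. On $\Omega_n\cap\tilde\Omega_n$, Lemma A.2 shows that its two rows give negligible mass to $A$. It also shows that their distance is $O(n^{-c})$ if the site is crowded, and negligible otherwise. By (A.2), the first path makes on average $\lesssim T/\ell\lesssim1$ visits to crowded sites. Stops caused by a draw thus have probability $\lesssim n^{-c}$.

By (A.2) again, stops of type (c) have probability $\lesssim Tn^{-\gamma_0}/\ell\lesssim n^{-\gamma_0}$.

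For type (b), condition on $(j,j',H)$ and on the observations outside $A$. Each path is then independent of the values that the *other* sample takes on $A$. Until the stop, a visited site belongs to both paths. By (F2), the probability is $\lesssim TH_0n^{-\alpha}$.

A stop of type (a) at $t=0$ has probability at most $2H_0/n$. At a later time, it requires $J_{-t}=j+H$, because $I_{-t+1}\notin A$. The first path and $j$ are jointly independent of $H$, so this has probability at most $T/H_0$. ∎

Put $\sigma(u,v)^2=\mathrm{Var}\{\mathbb B_C(u)-\mathbb B_C(v)\}$. The lag $k$ term of this long-run variance is at most $\min(d|u-v|,4\beta_{|k|})$ in absolute value. Therefore
$$\sigma(u,v)\le L|u-v|^{1/4}.\tag{B.5}$$

**Lemma B.3 (Variance).** *Let $1<\alpha<2$ and $\xi_i=\mathbf 1(U_i\le u)-\mathbf 1(U_i\le v)-C(u)+C(v)$. On $\Omega_n$, the vector $\psi$ associated with $\xi$ satisfies $\|\psi\|\lesssim\sqrt\ell$. Furthermore, for some $c_2>0$ and all large $n$,*
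$$\sup_{u,v}\,\mathbb P\big[\Omega_n\cap\{|s(\xi)^2-\sigma(u,v)^2|>n^{-c_2}\}\big]\le n^{-c_2}.$$

*Proof.* We work on $\Omega_n$. By Lemmas A.1(iii) and A.2(ii),
$$\mathbb P^\#(J_t\ne I_t)\lesssim1/\ell.\tag{B.6}$$
Let $\Sigma=\sum_{t=0}^{T-1}\xi_{I_{-t}}$. A path with $M$ jumps consists of at most $M+1$ arcs, so (A.1) and the Cauchy–Schwarz inequality give $\Sigma^2\lesssim T(M+1)$. Hence $\mathbb E^\#\Sigma^2\lesssim\ell$. By Lemma B.1, up to negligible terms,
$$\psi_i=\mathbb E^\#(\Sigma\mid I_0=i)-T\langle\xi,1\rangle,\qquad(G\psi)_j=\mathbb E^\#(\Sigma\mid J_0=j)-T\langle\xi,1\rangle.\tag{B.7}$$
Since $|\langle\xi,1\rangle|\lesssim n^{-1/2}$, the first claim follows.

Let $\delta=\min\{c_1/8,(\alpha-1)/2\}$ and $b=\lceil\ell n^{-\delta}\rceil$, so that $w\le b\le T/2$. With the flat-top weights $\lambda_k=\min(1,2-k/b)$ of Politis and Romano (1995), define
$$\phi_i=\sum_{k=1}^{2b}\lambda_k\xi_{i+k},\qquad e_i=\frac1b\sum_{k=b+1}^{2b}\xi_{i+k}.$$
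Each $\phi_i$ is an average of sums over arcs, so $|\phi_i|\lesssim\sqrt b$. Likewise, $|e_i|\lesssim1/\sqrt b$. A direct computation gives $S\xi=e+\phi-S\phi$, and hence $P\xi=Ge+(\mathrm{Id}-P)\phi-\Delta\phi$. Inserting this in (B.3) yields
$$s(\xi)^2=\{\|\bar\xi\|^2+2\langle\bar\xi,\phi\rangle\}+2\langle G\psi,e\rangle-2\langle\psi,\Delta\phi\rangle.\tag{B.8}$$

*First term.* Up to an error $\lesssim b/n$, it equals $n^{-1}\sum_i\sum_{|k|\le2b}\lambda_{|k|}\xi_i\xi_{i+k}$. The mean of this quadratic form is $\sigma(u,v)^2+O(1/n)$. Uniformly bounded, geometrically mixing variables have absolutely summable covariances and fourth cumulants (Andrews, 1991, Lemma 1), with bounds that do not depend on $u,v$. The variance of the form is therefore at most a constant times the sum of its squared coefficients, that is, $O(b/n)$.

*Second term.* Apply Lemma B.2, taking for $\Phi$ and $y_j$ the variables $\Sigma/(\sqrt\ell\,n^\delta)$ and $\sqrt b\,e_j/(\log n)^L$, both clipped to $[-1,1]$. For large $L$, the second clipping is inactive on $\Omega_n$, so $\mathbb Ey_1$ is negligible. Thus $|\langle\Theta,y\rangle|\le n^{-c_1/4}$, except with probability $O(n^{-c_1/2})$. The first clipping changes $\Sigma$ in $\mathbb P^\#$-mean by at most $\mathbb E^\#\Sigma^2/(\sqrt\ell\,n^\delta)\lesssim\sqrt\ell\,n^{-\delta}$. By (B.7),
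$$|\langle G\psi,e\rangle|\lesssim\sqrt{\ell/b}\,(n^{\delta-c_1/4}+n^{-\delta})+T\langle\xi,1\rangle^2\lesssim n^{-\delta/2}+\ell/n .$$

*Third term.* By (B.6), $\langle\phi,\Delta\phi\rangle=\frac12\mathbb E^\#(\phi_{I_t}-\phi_{J_t})^2\lesssim b/\ell$. The Cauchy–Schwarz inequality and (B.3) give $|\langle\psi,\Delta\phi\rangle|\lesssim s(\xi)n^{-\delta/2}$.

Altogether, $|s(\xi)^2-\sigma(u,v)^2|\le n^{-c}\{1+s(\xi)\}$, except with probability $n^{-c}$. Since $\sigma$ is bounded, this inequality forces $s(\xi)$ to be bounded, and the claim follows. ∎

## Appendix C. Proofs of Theorem 3.4 and Corollary 3.6

Define
$$Z_k(u)=k^{-1/2}\sum_{t=1}^k\{\mathbf 1(V_t\le u)-C_{n,m}(u)\},\qquad \mathbb B_n^\#=Z_n .$$
We shall use the decomposition
$$\sqrt k\,Z_k(u)=\sum_{t=1}^k\{\mathbf 1(V_t\le u)-\mathcal K_{I_t}(u)\}+\sum_{t=1}^k\{\mathcal K_{I_t}(u)-C_{n,m}(u)\}.\tag{C.1}$$
The first sum is a martingale with increments bounded by one. By Lemma A.3, its variance on $\Omega_n$ is $\lesssim k(m^{-1/2}+n^{-1/2})$.

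The proof of Theorem 3.4 rests on three lemmas, in which $1<\alpha<2$. Fix
$$0<\gamma<\min\{c_2/(2d),\theta/2,1/2\},\qquad 0<20\delta<\min(\gamma,\alpha-1,2-\alpha).$$
Let $\mathcal G=\{0,1/n,\dots,1\}^d$ and $Z_k^*=\max_{u\in\mathcal G}|Z_k(u)|$.

**Lemma C.1 (Short stretches).** *With probability tending to one, the following hold for all $k\le3\ell n^{2\delta}$:*

*(i) $\mathbb E^\#\{Z_k^{*2}\,\mathbf 1(Z_k^*>n^{4\delta})\}\le n^{-\delta}$;*

*(ii) if $k\ge\ell n^\delta$, then $|\mathbb E^\#\{Z_k(u)-Z_k(v)\}^2-\sigma(u,v)^2|\le n^{-c}$ for all $u,v$.*

*Proof.* We work on $\Omega_n$. Let $M$ be the number of jumps at times $t\le k$, and let $a=\lceil\ell n^{-5\delta}\rceil$. Let $M'$ count those jumps that are followed by another one within $a$ steps. Outside an event of negligible probability, such a jump requires $J_t$ and one of $J_t+1,\dots,J_t+a$ to be crowded.

The index $J_t$ is uniform and $ka/\ell^2\lesssim n^{-3\delta}$. Hence (A.2) and Markov's inequality show that, with probability tending to one, $\mathbb E^\#M'\le n^{-2\delta}$ for the largest $k$, and thus for all $k$. The remaining jumps are more than $a$ steps apart, so $M\le M'+4n^{7\delta}$. On the event $\mathcal M=\{M>8n^{7\delta}\}$, we then have $M\le2M'$. Consequently,
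$$\mathbb E^\#\{(M+1)\mathbf 1_{\mathcal M}\}\le3n^{-2\delta}.\tag{C.2}$$

(i) By Azuma's inequality, the first sum in (C.1) is at most $\sqrt k\log n$ in absolute value throughout $\mathcal G$, except with negligible probability. Lemma A.3 with $v=0$, applied to each arc of the path, shows that the second sum is $\lesssim\sqrt{k(M+1)}$ in absolute value. Thus $Z_k^{*2}\lesssim M+1$ except with negligible probability, while $Z_k^{*2}\le n$ always. Now apply (C.2).

(ii) Let $u'$ and $v'$ be the points nearest to $u$ and $v$ in the grid of mesh $1/\lceil n^\gamma\rceil$. Put $h_i=\mathcal K_i(u)-\mathbf 1(U_i\le u')$. By Lemma A.3, the variable $k^{-1}(\sum_{t\le k}\bar h_{I_t})^2$ is always $\lesssim M+1$. Outside $\mathcal M$, it is $\lesssim n^{7\delta-\gamma}+n^{14\delta}/\ell$. By (C.2), its mean is $\lesssim n^{-2\delta}$. The same holds for $v$.

It follows from (C.1) that $Z_k(u)-Z_k(v)$ is within $n^{-c}$, in $L^2(\mathbb P^\#)$, of $k^{-1/2}\sum_{t\le k}\bar\xi_{I_t}$, where $\xi$ is built from $(u',v')$ as in Lemma B.3. There are $O(n^{2d\gamma})=o(n^{c_2})$ such pairs, so the variance bound of that lemma holds for all of them with probability tending to one. Conclude by (B.4), (B.5) and $\|\psi\|/\sqrt k\lesssim n^{-\delta/2}$. ∎

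**Lemma C.2.** *We have $\mathbb B_n^\#\leadsto\mathbb B_C$ conditionally on the data in probability.*

*Proof.* It suffices to prove weak convergence along any sequence of data sets that lie in $\Omega_n$ and satisfy the conclusions of Lemma C.1. By monotonicity and (2.1), it is enough to work on $\mathcal G$, with processes extended as step functions.

Let $k_1=\lceil\ell n^{2\delta}\rceil$, $k_2=\lceil\ell n^\delta\rceil$ and $N=\lfloor n/(k_1+k_2)\rfloor\ge n^{10\delta}$. For $k\in\{k_1,k_2\}$, let $\mathbb S_k$ be the sum of $N$ independent copies of $Z_k$, divided by $\sqrt N$. We claim that $\mathbb S_k\leadsto\mathbb B_C$.

Replace each copy by $Z_k\mathbf 1(Z_k^*\le n^{4\delta})$ minus its mean, and call the result $\mathbb S_k'$. Symmetrization, the sub-Gaussian maximal inequality and Lemma C.1(i) give
$$\mathbb E^\#\max_{\mathcal G}|\mathbb S_k-\mathbb S_k'|\le L\sqrt{\log|\mathcal G|}\;n^{-\delta/2}\to0 .$$
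The summands of $\mathbb S_k'$ are bounded by $2n^{-\delta}$. Its covariances converge to those of $\mathbb B_C$, by Lemma C.1 and polarization. Lindeberg's theorem thus gives convergence of the finite-dimensional distributions.

By Bernstein's inequality, Lemma C.1 and (B.5), the exponential Orlicz norm of $\mathbb S_k'(u)-\mathbb S_k'(v)$ is at most $L(|u-v|^{1/4}+n^{-c})$. Distinct points of $\mathcal G$ are at least $1/n$ apart, so this is at most $L|u-v|^c$. The chaining bound in Theorem 2.2.4 of van der Vaart and Wellner (1996) now gives asymptotic equicontinuity, and the claim follows.

Finally, cut $\{1,\dots,n\}$ into $2N$ blocks of alternating lengths $k_1$ and $k_2$, and a remainder. Both lengths exceed $T$. By Lemma B.1, the blocks of either length are independent up to a negligible total variation error. The long blocks therefore contribute $\sqrt{Nk_1/n}\,\mathbb S_{k_1}\leadsto\mathbb B_C$, and the short ones contribute $\sqrt{Nk_2/n}\,\mathbb S_{k_2}\leadsto0$. By Lemma C.1(i), the remainder contributes $O_{\mathbb P}(\sqrt{\ell/n}\,n^{5\delta})=o_{\mathbb P}(1)$. ∎

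For $\theta\le1/2$, a sequential version of the next lemma is proven under weaker assumptions in Section 5.3 of Kojadinovic and Yi (2024b). We need larger degrees.

**Lemma C.3.** *Fix $q$ and $\varepsilon\in(0,1/2)$. On $\Omega_n$, $\partial C_{n,m}/\partial u_q\to\dot C_q$ uniformly on $\{u:\varepsilon\le u_q\le1-\varepsilon\}$.*

*Proof.* Write $W=W_u$, and let $W^\circ$ be $W$ with its $q$th component replaced by $u_q$. Differentiating the binomial probabilities, and using the independence of the components, gives
$$\frac{\partial C_{n,m}}{\partial u_q}(u)=\frac m{u_q(1-u_q)}\,\mathbb E_W\big[(W_q-u_q)\{C_n(W)-C_n(W^\circ)\}\big].$$
The event $|W-u|>r$ has negligible probability. Outside it, $Q(W)$ and $Q(W^\circ)$ are uniformly close to $u$. They differ only in their $q$th components, say by $\tau$.

Since $\sqrt{r/n}+1/n\le n^{-c}m^{-1/2}$, applying (A.1) to the $q$th margin gives $|\tau|\lesssim r$ and $\tau=W_q-u_q+o(m^{-1/2})$. A second use of (A.1) and the mean value theorem yield
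$$C_n(W)-C_n(W^\circ)=\{\dot C_q(u)+o(1)\}(W_q-u_q)+o(m^{-1/2}),$$
uniformly. Substitute this above and use $\mathrm{Var}(W_q)=u_q(1-u_q)/m$. ∎

**Proof of Theorem 3.4.** We adapt the argument of Segers (2012). Let $\hat u_q$ be the $\lfloor nu_q\rfloor$th order statistic of $V_{1q},\dots,V_{nq}$, the zeroth being $0$. Almost surely there are no ties, and so
$$\mathbb C_n^\#(u)=\mathbb B_n^\#(\hat u)+\sqrt n\{C_{n,m}(\hat u)-C_{n,m}(u)\}.$$
By (2.1) and Lemma C.2, uniformly in $u$,
$$\sqrt n(\hat u_q-u_q)=-\mathbb B_n^\#(\hat u^{(q)})+O(n^{-1/2})=-\mathbb B_n^\#(u^{(q)})+o_{\mathbb P}(1),$$
and $\mathbb B_n^\#(\hat u)=\mathbb B_n^\#(u)+o_{\mathbb P}(1)$.

Pass from $u$ to $\hat u$ one coordinate at a time. If $u_q\in[\varepsilon,1-\varepsilon]$, Lemma C.3 shows that the $q$th increment of $\sqrt n\,C_{n,m}$ is $-\dot C_q(u)\mathbb B_n^\#(u^{(q)})+o_{\mathbb P}(1)$. Otherwise, by (2.1) and $0\le\dot C_q\le1$, the increment and this expression are both bounded by $|\mathbb B_n^\#(u^{(q)})|+o_{\mathbb P}(1)$. That bound is uniformly small in probability as $n\to\infty$ and then $\varepsilon\to0$, because $\mathbb B_C(u^{(q)})$ is continuous and vanishes for $u_q\in\{0,1\}$. Hence, uniformly in $u$,
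$$\mathbb C_n^\#(u)=\mathbb B_n^\#(u)-\sum_{q=1}^d\dot C_q(u)\,\mathbb B_n^\#(u^{(q)})+o_{\mathbb P}(1).$$
The leading term is a bounded linear function of $\mathbb B_n^\#$, so Lemma C.2 completes the proof. ∎

**Proof of Corollary 3.6.** The equivalence is the case $\theta=1$ of Theorems 3.4 and 3.5. By Theorem 2.5, $\mathbb D_n=\sqrt n(C_n^\#-C_n)$ equals $\mathbb C_n^\#+o_{\mathbb P}(1)$ uniformly. Furthermore, $\sqrt n(C_{n,n}^\#-C_{n,n})(u)=\mathbb E_W\mathbb D_n(W_u)$. This equals $\mathbb D_n(u)+o_{\mathbb P}(1)$ uniformly, because $\mathbb D_n$ converges weakly to a process with continuous paths and $\sup_u\mathbb E_W|W_u-u|\to0$. ∎

## Appendix D. Proof of Theorem 3.5

The set of $t$ such that $V_{tq}\le u_q$ and the set of $t$ such that $V_{tq}$ has rank at most $nu_q$ are nested. Together with (2.1), this gives
$$|\mathbb C_n^\#(u)|\le|\mathbb B_n^\#(u)|+\sum_{q=1}^d|\mathbb B_n^\#(u^{(q)})|+d/\sqrt n.\tag{D.1}$$
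Moreover, the variance bound after (C.1) holds for all $\alpha$. For fixed $u$, it shows that
$$\mathbb B_n^\#(u)=n^{-1/2}\sum_{t=1}^n\bar h_{I_t}+o_{\mathbb P}(1),\qquad h_i=\mathcal K_i(u).\tag{D.2}$$

**Proof of (ii).** If there is no jump, the chain visits each site exactly once and the sum in (D.2) vanishes. By (D.1), it suffices to bound from below the probability of this event, which is $\mathbb E\prod_iG_{ii}$. Jensen's inequality and $\log(1+y)\le\sqrt y$ give
$$-\log G_{ii}\le\int\kappa_i\log\frac\kappa{\kappa_i}\le\sum_{j\ne i}\int\sqrt{\kappa_i\kappa_j}.$$
The second derivative of $y\mapsto\log\{\Gamma(y)\Gamma(m+1-y)\}$ is at least $1/y+1/(m+1-y)\ge4/(m+1)$. Hence $\int\sqrt{f_xf_{x'}}\le e^{-m(x-x')^2/4}$. On $\Omega_n$, (A.4) then yields
$$-\log\prod_iG_{ii}\le2\sum_{i\ne j}e^{-m|\underline U_i-\underline U_j|^2/32}.$$
By Condition 2.2, the right-hand side has mean at most $Ln^2m^{-p/2}\le Ln^{2-\alpha}$. Jensen's inequality gives $\mathbb E\prod_iG_{ii}\ge\exp(-Ln^{2-\alpha})-o(1)$, which proves the stated bound. That bound is incompatible with a nondegenerate normal limit. ∎

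**Proof of (i).** *Step 1: the model.* Let $(\zeta_i)$ be a stationary symmetric Markov chain on $\{-1,1\}$ with lag one correlation $\lambda\in(0,1)$. Let $\chi(u)=\operatorname{sign}\{(u_1-\frac12)(u_2-\frac12)\}$. Declare each site *free* independently with probability $1/2$. Given $(\zeta_i)$ and the free sites, draw the $U_i$ independently: uniformly at free sites, and with density $1+\zeta_i\chi$ elsewhere.

Conditions 2.1–2.3 hold, with $K=3/2$ and $C$ the independence copula. At $u=(\frac12,\frac12,1,\dots,1)$, the variance of $\mathbb C_C(u)$ is the long-run variance of $\chi(U_i)/4$, namely
$$\frac1{16}\Big\{1+\frac\lambda{2(1-\lambda)}\Big\}.$$
This tends to infinity as $\lambda\to1$.

Write $Y_n=O_*(1)$ if $\lim_{y\to\infty}\sup_\lambda\limsup_n\mathbb P(|Y_n|>y)=0$. It suffices to prove that $\mathbb C_n^\#(u)=O_*(1)$. Let $h\in[0,1]^{\mathbb Z_n}$ be a function of the data. Since $\alpha\le1$, Lemma B.1 gives $\|\psi\|\le2T\lesssim1$ on $\Omega_n$. By (D.1), (D.2) and (B.4), we only need to show that $s(h)=O_*(1)$. No constant below depends on $\lambda$.

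*Step 2: a random matching.* As $m^{p/2}=O(n)$, we can partition $[0,1]^p$ into at most $n/100$ equal cubes with side between $m^{-1/2}$ and $L_0m^{-1/2}$. With probability tending to one, at least $n/4$ free sites have $\underline x_i\in[\varepsilon_0,1-\varepsilon_0]^p$. Let $N_B$ be the number of these sites with $\underline x_i$ in the cube $B$.

Discard the cubes for which $N_B\le1$ or $\int_B\kappa>100N_B$. Since $\int\kappa=n$, this removes at most $n/50$ of the sites. In each remaining cube, draw a uniform maximal matching of its $N_B$ sites. This produces at least $N=\lfloor n/20\rfloor$ pairs, of which we keep $N$ at random. By Lemma A.2(i), a pair $\{i,j\}$ in $B$ is kept with conditional probability at most $2/N_B\le LG_{ij}$.

Define
$$\mathcal D^2=\|S\psi-\psi\|^2+\frac1n\sum_{\{i,j\}\text{ kept}}(\psi_i-\psi_j)^2 .$$
Since $S\psi-\psi=S\bar h-\Delta\psi$, the first term is at most $\{1+s(h)\}^2$, by (B.3). The second has conditional mean at most $L\langle\psi,\Delta\psi\rangle\le Ls(h)^2$. Thus
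$$\mathcal D=\{1+s(h)\}\,O_*(1).\tag{D.3}$$
The observations at the free sites are exchangeable, and the construction commutes with their permutations. The set of free sites is exchangeable as well. Up to an event of vanishing probability, the kept pairs therefore form a uniform random matching with $N$ pairs in $\mathbb Z_n$.

*Step 3: expansion.* Join each of the $2N$ matched sites to its partner, and to the preceding and following matched sites. This is a cycle plus a random matching, as in Bollobás and Chung (1988). For some $\varepsilon>0$, with probability tending to one, every set of $a\le N$ vertices has at least $\varepsilon a$ outgoing edges.

Indeed, at most $2\{2eN/(\varepsilon a)\}^{\varepsilon a}$ sets of size $a$ have fewer than $\varepsilon a$ outgoing cycle edges. In each, there are at most $(e/\varepsilon)^{\varepsilon a}$ choices for the fewer than $\varepsilon a$ vertices that are matched outside. The other vertices are matched among themselves with probability at most $(a/2N)^{(1-\varepsilon)a/2}$. The failure probability is thus at most
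$$2\sum_{a=1}^N\big\{(e/\varepsilon)^{2\varepsilon}(a/2N)^{(1-3\varepsilon)/2}\big\}^a,$$
which tends to zero for small $\varepsilon$.

Integrating over level sets gives $\sum_i|g_i|\le\varepsilon^{-1}\sum_{\text{edges}}|g_i-g_j|$ for every function $g$ on the vertices with median zero. Let $\mu$ be a median of $\psi$ on the vertices. Following the extrapolation argument of Matoušek (1997), take $g=|\psi-\mu|^{1/2}(\psi-\mu)$. Then
$$|g_i-g_j|\le\tfrac32\big(|\psi_i-\mu|^{1/2}+|\psi_j-\mu|^{1/2}\big)|\psi_i-\psi_j|.$$
All degrees equal three, so Hölder's inequality yields
$$\sum_{i\text{ matched}}|\psi_i-\mu|^{3/2}\le L\sum_{\text{edges}}|\psi_i-\psi_j|^{3/2}.\tag{D.4}$$

*Step 4: conclusion.* For a matched site $i$, let $l_i$ be the distance to the next matched site, and put $o_i=\sum_{k=0}^{l_i-1}|\psi_{i+k+1}-\psi_{i+k}|$. Any $k$ given sites are all unmatched with probability at most $(1-2N/n)^k$, so $\sum_il_i^3=nO_*(1)$. By the Cauchy–Schwarz and Hölder inequalities,
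$$\sum_io_i^{3/2}\le\Big(\sum_il_i^3\Big)^{1/4}(n\mathcal D^2)^{3/4}=n\mathcal D^{3/2}O_*(1).$$
This bounds the contribution of the cycle edges to (D.4). The matching edges contribute at most $n\mathcal D^{3/2}$. Using Hölder's inequality once more,
$$\sum_{j=1}^n|\psi_j-\mu|\le\sum_{i\text{ matched}}l_i\,(|\psi_i-\mu|+o_i)=n\mathcal D\,O_*(1).$$
Finally, (B.3) and (D.3) give
$$s(h)^2\le2\langle\psi-\mu,\bar h\rangle\le\{1+s(h)\}\,O_*(1).$$
Hence $s(h)=O_*(1)$, and the bootstrap is invalid for all $\lambda$ close enough to one. ∎
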